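# A (2+ε)-Approximation for Min-Max Multiway Cut in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svitkina and Tardos approximated Min-max multiway cut within $O(\log^2 n)$ in graphs excluding a fixed minor, and within $2+\epsilon$ in graphs of bounded treewidth. Bansal et al. lowered the first ratio to a constant that grows with the excluded minor. We give a $(2+\epsilon)$-approximation for graphs excluding any fixed minor, with arbitrary capacities and any number $k$ of terminals. The running time is polynomial once the minor and $\epsilon$ are fixed. Moreover, all but at most $\epsilon k$ parts of our solution have capacity at most $1+\epsilon$ times the optimum.

These exceptions cannot be eliminated unless P = NP: we show that the problem is NP-hard to approximate within $9/7-\epsilon$ in planar graphs. We do not improve the ratio for general graphs.

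## 1 Introduction

An instance of Min-max multiway cut consists of an undirected graph $G=(V,E)$ on $n$ nodes, rational capacities $c(e)\ge0$, and terminals $X=\{x_1,\dots,x_k\}\subseteq V$, where $k\geq 2$. The *capacity* $\delta(S)$ of a set $S\subseteq V$ is the total capacity of the edges leaving it. We seek a partition $S_1,\dots,S_k$ of $V$ with $x_i\in S_i$ that minimizes $\max_i\delta(S_i)$, and we write OPT for the minimum. The parts need not be connected.

Svitkina and Tardos [20] introduced the problem as a model of data placement, in which $\delta(S_i)$ is the communication load of server $x_i$. Their main theorem gives the ratio $O(\log^3 n)$ in general graphs and $O(\log^2 n)$ in graphs excluding a fixed minor. They also showed that the problem is strongly NP-hard on trees, and obtained the ratio $2+\epsilon$ for trees and graphs of bounded treewidth.

Bansal et al. [2] improved the main theorem to $O(\sqrt{\log n\log k})$ in general graphs and $O(h^2)$ in $K_h$-minor-free graphs. Their second bound rests on low-diameter decompositions, and substituting those of Conroy and Filtser [5] turns it into $O(\log h)$. To our knowledge, these are the best previous ratios for minor-free graphs. Even for planar graphs they give only an unspecified constant.

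**Our results.** In Section 2.1 we give a $(2+\epsilon)$-approximation for $K_h$-minor-free graphs that runs in polynomial time for fixed $h$ and $\epsilon$. Thus the ratio that [20] achieved for trees holds throughout the minor-free case of their main theorem, and the excluded minor affects only the running time.

We derive this from a stronger statement: in these graphs, $\epsilon k$ extra servers suffice to keep every load below $(1+\epsilon)\mathrm{OPT}$. Merging the extra servers into existing ones affects at most $\epsilon k$ terminals. In Section 2.2 we show that some such loss is necessary, by proving hardness of approximation within $9/7-\epsilon$ in planar graphs.

The algorithm uses a subroutine that finds a *constant* number of sets with prescribed capacities. Section 3 obtains it by passing to graphs of logarithmic treewidth. That reduction is a cut version of Le's recent embedding theorem [16], which sharpens [4, 3], and we do not claim it as new. For a constant number of parts, an earlier related result is the bicriteria scheme for planar bisection of Fox, Klein and Mozes [13].

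The difficulty is that $k$ is unbounded. The subroutine cannot handle all parts at once, and the reduction preserves a given cut only on average. Our main idea is to use a coarse solution to divide the graph into regions with little capacity between them. Although the regions are chosen without knowing the optimum, we show that some near-optimal solution covers each region with a constant number of sets. The regions then interact only through a bin packing problem.

Finding pieces first and packing them afterwards goes back to [20]. Enumerating rounded piece sizes follows Hochbaum and Shmoys [14] and Feldmann and Foschini [11].

## 2 Min-Max Multiway Cut in Minor-Free Graphs

### 2.1 Approximation Algorithm

Throughout, $G$ is $K_h$-minor-free, and constants in $O(\cdot)$ depend only on $h$. Edges of capacity zero are deleted. A *tile* is a subset of $V$ containing at most one terminal. Our subroutine generalizes the maximum size bounded capacity cut problem of [20].

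**Definition 1.** *An instance of* Bounded capacity covering (BCC) *consists of a set $U\subseteq V$, node weights $y\ge0$, and $q$ pairs $(b_j,t_j)$ with $b_j>0$ and $t_j\in\{0,1\}$. A solution is a list of disjoint sets $T_1,\dots,T_q\subseteq V$ whose union contains $U$, with $\delta(T_j)\le b_j$ and $|T_j\cap X|\le t_j$. The objective is to maximize $y(\bigcup_jT_j)$.*

A $(1+\epsilon)$-*relaxed algorithm* either fails or returns sets that meet these conditions with $b_j$ replaced by $(1+\epsilon)b_j$. On a feasible instance it must return sets of at least the optimum weight. Theorem 4 in Section 3 gives such an algorithm, in polynomial time for fixed $h$, $q$ and $\epsilon$.

Assume for now that $\epsilon\le1/5$ and that we know a bound $B\ge\mathrm{OPT}>0$. We use the following terms.

- A *type* is a pair $(b,t)$, where $b\le2B$ is a positive multiple of $\epsilon^2B$ and $t\in\{0,1\}$.
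- A *profile* is a list of at most $q$ types, where $q=q(h,\epsilon)$ is fixed in Lemma 5. It is *feasible for $U$* if the BCC instance given by $U$ and these types has a solution.
- A *bin* is a list of types with $\sum b\le(1+6\epsilon)B$ and $\sum t\le1$.

The algorithm appears in Figure 1.

> 1. Partition $V$ into tiles of capacity at most $(1+\epsilon)B$ and total capacity at most $10kB$ (Lemma 3).
> 2. Group the connected components of these tiles into at most $k$ regions (Lemma 4).
> 3. For every region $U$ and every profile, run the BCC algorithm with $y=0$. Accept the profile for $U$ if sets are returned.
> 4. Choose one accepted profile for each region so that all their types together can be packed into as few bins as possible.
> 5. For each bin, take the union of the sets returned for its types. Make these unions disjoint (Lemma 1).

**Fig. 1.** Algorithm for a given bound $B$

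**Theorem 1.** *Fix $h$ and $\epsilon\in(0,1)$. Given a $K_h$-minor-free instance, we can partition $V$ in polynomial time into at most $(1+\epsilon)k$ tiles, each of capacity at most $(1+\epsilon)\mathrm{OPT}$.*

We begin with two standard tools. The first is the uncrossing step of [20].

**Lemma 1.** *Any list of sets can be shrunk in polynomial time to disjoint sets with the same union, without increasing the capacity of any set.*

*Proof.* We have $\delta(A\setminus A')+\delta(A'\setminus A)\le\delta(A)+\delta(A')$. So $A\cap A'$ can be removed from one of the two sets without increasing its capacity. Since sets only shrink, each pair needs to be treated once. □

**Lemma 2.** *There is a constant $\kappa=\kappa(h)$ with the following property. Let a $K_h$-minor-free graph have nonnegative node weights and a vertex cover of size at most $N$, where $N\ge1$. In polynomial time we can find at most $\kappa\sqrt N$ nodes whose removal leaves components of at most half the total weight each.*

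*Proof.* A $K_h$-minor-free graph of treewidth $w$ has a grid minor of side $\Omega(w)$ [7]. The vertex cover number is minor-monotone and is quadratic in the side of a grid, so $w=O(\sqrt N)$. A tree decomposition of width $O(w)$ can be found in polynomial time [10], and one of its bags is the required set. □

Step 1 follows the covering method of Bansal et al. [2].

**Lemma 3.** *In polynomial time we can partition $V$ into tiles of capacity at most $(1+\epsilon)B$ and total capacity at most $10kB$.*

*Proof.* Start with $y\equiv1$ and repeat the following $L=\lceil4k\ln n\rceil$ times. Run the BCC algorithm with $U=\emptyset$ and the single pair $(B,1)$, add the resulting tile to a list, and halve the weights of its nodes.

Some part of an optimal solution has weight at least $y(V)/k$, so each round multiplies $y(V)$ by at most $1-1/(2k)$. A node lying in $j$ of the tiles therefore satisfies $2^{-j}\le ne^{-L/2k}\le e^{-L/4k}$, which gives $j\ge L/4k$.

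Give each tile in the list the coefficient $4k/L$. Every node is then covered with total coefficient at least 1. Let $a(e)$ be the total coefficient of the tiles that edge $e$ leaves. Then $\sum_ec(e)a(e)\le4k(1+\epsilon)B\le5kB$.

Set $R=V$. While $R\ne\emptyset$, choose a tile $T$ of the list that meets $R$ and satisfies
$$c(T\cap R,\;R\setminus T)\ \le\sum_{e\subseteq R,\ e\cap T\ne\emptyset}c(e)a(e).$$
Make $T\cap R$ a piece and remove it from $R$. Such a tile exists by averaging. Summed with their coefficients over the tiles meeting $R$, the left sides equal $\sum_{e\subseteq R}c(e)a(e)$, and the right sides are at least this large.

Each edge is charged on the right at most once. So the edges between pieces have capacity at most $5kB$, and the pieces have total capacity at most $10kB$. Replace each piece of capacity above $(1+\epsilon)B$ by the tile it came from, which lowers the total, and apply Lemma 1. □

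From now on, a *piece* is a connected component of one of these tiles. Both capacity bounds of Lemma 3 hold for the pieces. The *weight* of a piece $P$ is $\delta(P)+B|P\cap X|$. Each piece weighs at most $3B$, and the total weight is at most $11kB$. We form regions by recursive separation, as in [17].

**Lemma 4.** *There is a constant $M=M(h,\epsilon)\geq 22$ such that, in polynomial time, we can group the pieces into at most $k$ regions $U$, each of weight at most $MB$, with $\sum_U\delta(U)\le\epsilon^2kB/8$.*

*Proof.* Contract every piece. While two adjacent nodes both weigh less than $B$, contract them and add their weights. The result is a minor of $G$. Each of its nodes weighs at most $3B$ and at least its capacity, and the nodes of weight at least $B$ form a vertex cover.

A subgraph of weight $W>MB$ thus has a vertex cover of size at most $W/B$. Remove from it the separator of Lemma 2, which weighs at most $3\kappa\sqrt{WB}$, and recurse on the components. Charge $3\kappa\sqrt{B/W}$ to each unit of weight in the subgraph. The successive values of $W$ seen by one node at least halve and all exceed $MB$. So each unit pays at most $11\kappa/\sqrt M$ in total.

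The regions are the individual removed nodes and the final components. Every edge between regions touches a removed node. Hence
$$\sum_U\delta(U)\le2\cdot\frac{11\kappa}{\sqrt M}\cdot11kB,$$
which is small enough for large $M$.

Finally, while there are more than $k$ regions, merge the two lightest. Their union weighs at most $22B$, and $\sum_U\delta(U)$ does not increase. □

The next lemma is the heart of the analysis.

**Lemma 5.** *For a suitable constant $q=q(h,\epsilon)$, there is a feasible profile for each region such that all their types can be packed into at most $(1+\epsilon)k$ bins.*

*Proof.* Let $S_1^*,\dots,S_k^*$ be an optimal solution. Call a nonempty set $S_i^*\cap U$, where $U$ is a region, a *fragment*. Let $e_i$ be the capacity of the edges between regions, each counted once for every end it has in $S_i^*$. An edge leaving a fragment leaves either its part or its region, so
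$$\sum_U\delta(S_i^*\cap U)\le B+e_i,\qquad \sum_ie_i=\sum_U\delta(U)\le\epsilon^2kB/8.\tag{1}$$
In particular, all fragments together have capacity at most $2kB$. Put $M'=12M/\epsilon$, and call a region *crowded* if its fragments have total capacity above $M'B$. At most $\epsilon k/(6M)$ regions are crowded.

We first cover each region by disjoint tiles. We pack these tiles into *boxes*, each holding total capacity at most $(1+\epsilon)B$ and at most one tile with a terminal. Recall that first-fit packs items of total size $W$, each of which fits in a box, into at most $2W/B+1$ boxes.

*Crowded regions.* Cover such a region by its own pieces. Give each piece with a terminal its own box, and pack the others by first-fit. By the weight bound this takes at most $2M+1\le3M$ boxes per region, and at most $\epsilon k/2$ boxes in all.

*Other regions.* Cover these by their fragments, and pack the fragments of each $S_i^*$ separately.

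- If $e_i\le\epsilon B$, one box suffices by (1).
- If $e_i>\epsilon B$, replace each fragment of capacity above $B$ by a copy of the whole set $S_i^*$, and give each copy its own box. Pack the remaining fragments by first-fit. By (1), this takes at most $3+2e_i/B\le1+4e_i/(\epsilon B)$ boxes.

The tiles covering one region remain disjoint, because they lie in different optimal parts. By (1), this case uses at most $k+\epsilon k/2$ boxes. Adding empty boxes if necessary, we have $k'$ boxes in total, where $k\le k'\le(1+\epsilon)k$.

*Small tiles.* Call a tile *small* if it has no terminal and has capacity below $\epsilon B$. Combine the small tiles of each region into groups whose capacities sum to a value in $[\epsilon B,2\epsilon B)$, leaving at most one group with a smaller sum. The *size* of a group is the larger of this sum and $\epsilon B$. The size of a tile that is not small is its capacity.

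There are at most $k$ regions, so all sizes add up to at most $(1+2\epsilon)k'B$. Take the small tiles out of the boxes, and insert the groups one at a time into a least loaded box. Every box ends with total size at most $(1+4\epsilon)B$.

*Rounding.* Regard each group as one set. Every set without a terminal now has size at least $\epsilon B$, so a box holds at most $5+1/\epsilon$ sets. Round each size up to a positive multiple of $\epsilon^2B$. This adds at most $(\epsilon+5\epsilon^2)B\le2\epsilon B$ per box. The rounded size and the number of terminals assign a type to each set, and the boxes become bins.

It remains to count the sets covering one region. At most $M+M'$ of them contain a terminal, since the region has at most $M$ terminals and at most $M'$ replaced fragments. The tiles covering the region have total capacity at most $M'B$, so at most $M'/\epsilon+1$ sets contain no terminal. We may take $q=\lceil M+M'+M'/\epsilon+1\rceil$. □

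*Proof (of Theorem 1).* Suppose that $B\ge\mathrm{OPT}>0$. The numbers of types and of profiles are constant, so Step 3 takes polynomial time.

For Step 4, record a collection of types by its vector of multiplicities. These vectors have constant dimension and entries at most $qk$, so there are polynomially many. Processing the regions one by one, we compute all vectors obtainable from accepted profiles. The least number $f(v)$ of bins for a vector $v\neq 0$ satisfies $f(v)=1+\min_uf(v-u)$, where $u\le v$ ranges over the nonzero vectors that fit in one bin. So Step 4 also takes polynomial time.

Every feasible profile is accepted. By Lemma 5, Step 4 uses at most $(1+\epsilon)k$ bins. The unions formed in Step 5 cover $V$. Each has at most one terminal and capacity at most $(1+\epsilon)(1+6\epsilon)B$. Lemma 1 preserves these properties.

To find $B$, let $B_0$ be the largest, over all $i$, of the minimum capacity of a cut separating $x_i$ from the other terminals. Clearly $B_0\le\mathrm{OPT}$. Making these cuts disjoint and giving all remaining nodes to $x_1$ yields a solution of value at most $kB_0$. If $B_0=0$, this solution is optimal.

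Otherwise, try the values $B=B_0(1+\epsilon)^j\le(1+\epsilon)kB_0$ for $j\geq0$, abandoning any run in which one of the guarantees above fails. The smallest successful value is at most $(1+\epsilon)\mathrm{OPT}$. Replacing $\epsilon$ by a small constant multiple of itself completes the proof. □

Our main theorem follows.

**Theorem 2.** *Fix $h$ and $\epsilon\in(0,1)$. Min-max multiway cut has a polynomial-time $(2+\epsilon)$-approximation algorithm in $K_h$-minor-free graphs. At most $\epsilon k$ parts of its solution have capacity above $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Apply Theorem 1 with $\epsilon/2$. Exactly $k$ of the tiles contain a terminal, so at most $\epsilon k/2$ do not. Add each of the latter to a different tile that contains a terminal. □

**Remark.** For fixed $k$, taking $\epsilon<1/k$ gives an approximation scheme in $K_h$-minor-free graphs.

### 2.2 Hardness of Approximation

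When $k$ is part of the input, there is no approximation scheme unless P = NP. Our reduction adapts the one for graph balancing in [8]. We add filler nodes, because here a node may be assigned to a terminal that is not its neighbor.

**Theorem 3.** *For every $\epsilon>0$, it is NP-hard to approximate Min-max multiway cut within $9/7-\epsilon$ in planar graphs.*

*Proof.* Satisfiability is NP-hard for formulas with a planar incidence graph in which each clause has two or three literals, each variable occurs at most three times, and each literal occurs at most twice [6]. Take such a formula with $p$ variables and $m$ clauses, and note that $m\le2p$.

The $2p$ literals are terminals. The non-terminals are:

- a node for each variable, joined to its two literals;
- a node for each clause, joined to its literals;
- $2p-m$ isolated *fillers*.

All these edges have capacity 1. The graph is planar, since it arises from the incidence graph by splitting nodes of degree at most three, subdividing edges, and adding isolated nodes.

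Fix a positive integer $t$. A *pad* at a node $v$ consists of two new terminals, each joined to $v$ with capacity $1/(2t)$, and joined to each other with capacity $7-1/(2t)$. It preserves planarity and raises $\delta(\{v\})$ by $1/t$. Attach pads until $\delta(\{v\})$ equals 3 for literals, 6 for variable nodes, 4 for clause nodes, and 2 for fillers.

No two non-terminals are adjacent, so assigning $v$ to terminal $x$ adds exactly $\delta(\{v\})-2c(v,x)$ to the capacity of that part. A pad terminal starts at 7, and any non-terminal adds at least $2-1/t$ to it. A literal starts at 3, and the additions are as follows.

| | Adjacent literal | Other literal |
|---|---|---|
| Variable node | 4 | 6 |
| Clause node | 2 | 4 |
| Filler | 2 | 2 |

Suppose that the formula is satisfiable. Give each variable node to its false literal, and each clause node to one of its true literals. Distribute the fillers so that every true literal receives exactly two nodes. Every part then has capacity 7.

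Conversely, suppose that every part has capacity below $9-1/t$. Then the pad terminals receive nothing. The capacity of each literal's part is an odd integer, and hence at most 7. So the additions total at most $8p$. They also total at least $4p+2m+2(2p-m)=8p$, and equality forces every variable node and clause node onto an adjacent literal.

A literal holding its variable node holds nothing else. Declaring exactly these literals false therefore satisfies every clause. The resulting gap $(9-1/t)/7$ tends to $9/7$ as $t$ grows. □

## 3 The Bounded Capacity Covering Problem

### 3.1 Algorithm for Bounded Capacity Covering

We solve BCC by dynamic programming on graphs of logarithmic treewidth that approximate the cuts of $G$. Lemma 6 below combines a low-treewidth embedding, as in [16], with the exchange of distances and capacities from [19, 1]. We include a full proof because we need a polynomial-time construction for arbitrary edge lengths.

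**Lemma 6.** *Fix $h$ and $\eta\in(0,1)$. In polynomial time we can compute a list of graphs $H$ with edge capacities and $V\subseteq V(H)$. Each comes with a tree decomposition of width $O(\eta^{-1}\log n)$ and a map $\pi_H:V(H)\to V$ that is the identity on $V$. They satisfy:*

*(a) $\delta_H(A)\ge\delta(A\cap V)$ for every $H$ and every $A\subseteq V(H)$;*

*(b) for some probability distribution on the list, $\mathbb E\,\delta_H(\pi_H^{-1}(S))\le(1+\eta)\delta(S)$ for every $S\subseteq V$.*

**Theorem 4.** *For fixed $h$, $q$ and $\epsilon\in(0,1)$, BCC has a polynomial-time $(1+\epsilon)$-relaxed algorithm in $K_h$-minor-free graphs.*

*Proof.* Apply Lemma 6 with $\eta=\epsilon/(4q)$. For each $H$ in the list, consider colorings of $V(H)$ with colors $0,\dots,q$ in which no node of $U$ has color 0. Let $A_j$ be the class of color $j$.

For each $j\ge1$, round the capacities of $H$ down to multiples of $\epsilon b_j/(2|E(H)|)$. Require that $A_j$ have rounded capacity at most $(1+\epsilon/2)b_j$ and contain at most $t_j$ terminals. By (a), any such coloring gives sets $T_j=A_j\cap V$ with $\delta(T_j)\le(1+\epsilon)b_j$.

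Dynamic programming over the tree decomposition finds such a coloring that maximizes $y(\bigcup_jT_j)$. A table entry records the coloring of a bag, together with the $q$ rounded capacities and the $q$ terminal counts accumulated so far. There are $(q+1)^{O(\eta^{-1}\log n)}$ colorings of a bag and polynomially many values of the counters, so the table has polynomial size. We return the best result over all $H$.

Let $T_1^*,\dots,T_q^*$ be an optimal solution. The excess $\delta_H(\pi_H^{-1}(T_j^*))-\delta(T_j^*)$ is nonnegative by (a), and has mean at most $\eta b_j$ by (b). It therefore exceeds $\epsilon b_j/2$ with probability at most $1/(2q)$. For some $H$ this happens for no $j$, and the sets $\pi_H^{-1}(T_j^*)$ then form an admissible coloring of optimum weight. □

### 3.2 Reducing the Treewidth

A *rerouting* $H$ of $G$ has the nodes of $V$ and additional nodes called *portals*. Each portal $p$ has a location $\pi(p)\in V$, and $\pi(v)=v$ for $v\in V$. Each edge $uv$ of $G$ is replaced by a path $u,p_u,p_v,v$ of capacity $c(uv)$, where $p_u$ is either a portal or $u$ itself, and likewise for $p_v$.

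Given edge lengths $\ell$ on $G$ with shortest-path distance $d$, the *detour* of $H$ is
$$\sum_{uv\in E}c(uv)\bigl(d(u,\pi(p_u))+d(v,\pi(p_v))\bigr).$$

**Lemma 7.** *Fix $h$ and $\eta\in(0,1)$. Given positive rational lengths $\ell$, we can compute in polynomial time a rerouting with detour at most $\eta\sum_ec(e)\ell(e)$, together with a tree decomposition of width $O(\eta^{-1}\log n)$.*

*Proof (of Lemma 6).* Every rerouting satisfies (a), since it replaces each edge by a path between the same ends.

For each end $u$ of each edge $uv$, send $c(uv)$ units of flow along a shortest path from $u$ to $\pi(p_u)$. Let $f_H(e)$ be the total flow on $e$. The detour equals $f_H\cdot\ell$. The triangle inequality for the cut defined by $S$ gives
$$\delta_H(\pi^{-1}(S))\le\delta(S)+2\sum_{e\text{ leaving }S}f_H(e).\tag{2}$$

Run the ellipsoid method on the system $\ell\ge0$, $c\cdot\ell\le1$, and $f_H\cdot\ell\ge\eta/2$ for all reroutings of the stated width and all choices of paths. Given $\ell\ge0$ with $c\cdot\ell\le1$, add $1/\sum_ec(e)$ to every length and apply Lemma 7 with $\eta/8$. This yields $f_H\cdot\ell\le\eta/4$, a violated constraint.

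The method therefore ends with polynomially many reroutings whose constraints are already infeasible. By the minimax theorem, some distribution on them has $\mathbb Ef_H(e)\le\eta c(e)/2$ for every $e$. Now (2) gives (b). □

We prove Lemma 7 by recursion, with the following lemma supplying one step.

**Lemma 8.** *Let $G[U]$ be connected, with $|U|\ge2$ and positive rational lengths. Let $d$ be its distance function, and let $\mathrm{vol}=\sum_{e\subseteq U}c(e)\ell(e)$. Given an integer $N\ge1$, we can partition $U$ in polynomial time into connected groups $Q$, each with a set $Z_Q\subseteq U$ of at most $2h$ nodes, such that:*

*(i) $\sum_{uv\in E:\ u\in Q,\ v\in U\setminus Q}c(uv)\,d(u,Z_Q)=O(\mathrm{vol}/N)$ for every $Q$;*

*(ii) every group is a single node or has $O(|U|/N)$ nodes;*

*(iii) the graph obtained from $G[U]$ by contracting the groups has a vertex cover of size $O(N)$.*

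The proof uses sparse partition covers [15, 12]. There are constants $\beta$ and $s$, depending only on $h$, such that for any $K_h$-minor-free graph with positive lengths and any $\Delta>0$, one can compute in polynomial time $s$ partitions of the nodes with two properties:

- any two nodes in the same class are at distance at most $\beta\Delta$;
- every ball of radius $\Delta$ lies inside a class of one of the partitions.

*Proof. Centers.* Give each $v\in U$ the mass
$$m(v)=\frac1{|U|}+\frac1{\mathrm{vol}}\sum_{e\subseteq U,\ v\in e}c(e)\ell(e),$$
so that $m(U)=3$. Let $\rho(v)$ be the least radius for which the closed ball around $v$ has mass above $1/N$. Scan the nodes by increasing $\rho$, and make $v$ a *center* if this ball is disjoint from the balls of the earlier centers.

The set $Z$ of centers has size at most $3N$, and $D(v):=d(v,Z)\le2\rho(v)$. Consequently,
$$m\bigl(\mathrm{Ball}(v,D(v)/3)\bigr)\le1/N\qquad\text{for }v\notin Z.\tag{3}$$

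*Atoms.* On $G'=G[U\setminus Z]$, define
$$c'(uv)=c(uv)\max\{D(u),D(v)\},\qquad \ell'(uv)=\frac{\ell(uv)}{\max\{D(u),D(v)\}},$$
and write $\delta'$ and $d'$ for the resulting capacities and distances. If a path from $a$ has $\ell'$-length at most $1/4$ and $\ell$-length $\lambda$, then $\lambda\le(D(a)+\lambda)/4$, and so $\lambda\le D(a)/3$.

Take a sparse partition cover of $(G',\ell')$ with $\Delta=1/(4\beta)$. Each class $C$ lies in $\mathrm{Ball}(a,D(a)/3)$ for every $a\in C$. Hence $m(C)\le1/N$ by (3).

For $0\le t<\Delta$, let $C_t$ consist of the nodes at $d'$-distance more than $t$ from $V(G')\setminus C$. An edge $e$ leaves $C_t$ for a set of values $t$ of measure at most $\ell'(e)$, and only if it touches $C$. Since $c'\ell'=c\ell$, some $t$ gives $\delta'(C_t)\le\mathrm{vol}\cdot m(C)/\Delta$. Choose such a $t$ for every class. The chosen sets cover $U\setminus Z$, because each ball of radius $\Delta$ lies in some class.

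Apply Lemma 1 with capacities $c'$, and call the connected components of the resulting sets *atoms*. Give an atom $A$ the weight $w(A)=m(A)+\delta'(A)/\mathrm{vol}$. Also make each center an atom of weight 0. Every atom weighs $O(1/N)$, and the total weight is $O(1)$. Furthermore,
$$\sum_{uv\in E:\ u\in A,\ v\in U\setminus A}c(uv)D(u)\le w(A)\,\mathrm{vol}.\tag{4}$$
Indeed, for an atom other than a center, the edges with $v\notin Z$ are paid for by $\delta'(A)$. Those with $v\in Z$ have $D(u)\le\ell(uv)$ and are paid for by $m(A)$.

*A forest on the atoms.* We now attach atoms to centers scale by scale, following an idea of Englert et al. [9]. Fix a representative $a$ in each atom $A$. Initially only the centers are assigned, each to itself.

Let $\Delta$ start at the smallest positive value of $D(a)$ and double until all atoms are assigned. At scale $\Delta$, take a sparse partition cover of $(G[U],\ell)$ for radius $2\Delta$, and process its $s$ partitions in turn. Within each class, repeat the following while possible: find two adjacent atoms with representatives in the class, exactly one of which is assigned, and make the other its child, with the same center. Write $z(A)$ for the center of $A$.

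Each partition raises the largest value of $d(a,z(A))$ by at most $2\beta\Delta$. So this value is at most $4\beta s\Delta$ after scale $\Delta$.

By then every atom with $D(a)\le\Delta$ is assigned. To see this, take a shortest path from $a$ to $Z$. Each node $v$ on it is within $D(v)/3\le\Delta/3$ of the representative of its atom. All these representatives thus lie within $2\Delta$ of $a$, and hence in one class. The assignment spreads along the path when that class is processed.

It follows that an atom assigned at scale $\Delta$ has $D(a)\ge\Delta/2$, and so $d(a,z(A))=O(D(a))$. For every $u\in A$ we have $d(u,a)\le D(u)/3$, which gives
$$d(u,z(A))=O(D(u)).\tag{5}$$

*Groups.* The atoms now form a forest rooted at the centers. We mark some atoms as *hubs*, working upward from the leaves. An atom is marked if it is a root, or if its weight together with that of its descendants not yet cut off by a hub exceeds $1/N$. There are $O(N)$ hubs. Deleting them leaves subtrees of weight at most $1/N$, each hanging from one hub and sharing its center.

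Start with these subtrees as groups. Call a group *light* if it weighs at most $1/N$ and its subtrees hang from fewer than $h$ distinct hubs. While two light groups are adjacent in $G$, merge them. Finally, make each hub a group of its own. Let $Z_Q$ be the set of centers of the atoms in $Q$. Then $|Z_Q|\le2h$ and $w(Q)=O(1/N)$. Property (i) follows from (4) and (5), and (ii) follows from the term $1/|U|$ in the mass.

No two light groups are adjacent, so the hubs and the remaining groups form a vertex cover. There are $O(N)$ groups of weight above $1/N$. It remains to count the groups whose subtrees hang from at least $h$ hubs.

Process these groups one by one, building a minor of $G$ on the hubs. The $h$ hubs adjacent to the current group cannot already be pairwise adjacent, since $G$ has no $K_h$ minor. So contracting the group into one of them creates a new edge. A simple $K_h$-minor-free graph on $O(N)$ nodes has $O(N)$ edges [18]. There are therefore $O(N)$ such groups, which proves (iii). □

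*Proof (of Lemma 7).* The recursion, with its balancing of boundary sets, follows [4, 3]. Put $\psi=\lceil C\eta^{-1}\log_2n\rceil$ and $N=\psi^2$, where $C=C(h)$ is large. Choose $\tau=O(\psi)$ so that Lemma 2 gives separators of size at most $\tau$ for vertex covers as large as the bound in (iii) plus $N$. For large $C$ we have $4\tau\le N$, and every group of Lemma 8 has at most $|U|/2$ nodes.

A call has three arguments:

- a connected set $U$;
- a family $\mathcal A$ of at most $4\tau$ disjoint connected sets outside $U$, each owning at most $2h$ portals;
- a set $P$ of portals.

We maintain the following invariant. Every portal already adjacent to a node $u\in U$ either belongs to $P$ or is owned by a member of $\mathcal A$ adjacent to $u$ in $G$. We start with the call $(U,\emptyset,\emptyset)$ for each component $U$ of $G$. If $|U|=1$, the call creates a bag consisting of $U$, $P$, and the portals of $\mathcal A$.

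Otherwise, apply Lemma 8. Contracting the groups and the members of $\mathcal A$, and deleting all other nodes, gives a minor $\Gamma$ of $G$. Let $Y$ be the union of two separators of $\Gamma$ from Lemma 2. One balances the number of nodes of $U$, and the other balances the number of members of $\mathcal A$. Then $|Y|\le2\tau$.

Call the groups in $Y$ *chosen*. Each chosen group $Q$ owns one new portal located at each node of $Z_Q$. Reroute every edge of $G[U]$ that leaves a chosen group. For an end $u$ in a chosen group, $p_u$ is that group's portal nearest to $u$. For any other end, $p_u=u$. The bag of the call consists of $P$, the portals of $\mathcal A$, and the new portals.

The call has the following children.

- For each chosen group $Q$, the call $(Q,\mathcal A,P')$, where $P'$ is $P$ together with the portals of $Q$.
- For each component $U'$ of $G[U]$ minus the chosen groups, the call $(U',\mathcal A',P)$, where $\mathcal A'$ consists of the chosen groups and members of $\mathcal A$ that are adjacent to $U'$.

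Both kinds of children preserve the invariant. The set $U'$ lies in one component of $\Gamma-Y$, so $|U'|\le|U|/2$. Each member of $\mathcal A'$ lies in that component or in $Y$, so $|\mathcal A'|\le|\mathcal A|/2+2\tau\le4\tau$. The recursion therefore has depth at most $\log_2n$.

Each edge of $G$ is rerouted exactly once, at the call that separates its ends. Each node of $V$ lies in a single bag, which contains all its neighbors by the invariant. Two adjacent portals share the bag of the call that created them. A portal in a bag is either new or present in the parent bag. So the bags form a tree decomposition, after we join the trees of different components. Each bag has size at most $1+2h(\log_2n+6\tau)=O(\eta^{-1}\log n)$.

Distances in $G$ are at most those in $G[U]$. By (i), a call on $U$ thus contributes at most $2\tau\cdot O(\mathrm{vol}/N)=O(\mathrm{vol}/\psi)$ to the detour. Calls at the same depth have disjoint sets $U$. The total detour is $O(\psi^{-1}\log n)\sum_ec(e)\ell(e)$, which is at most $\eta\sum_ec(e)\ell(e)$ for large $C$. □
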